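# A Short Proof of the Two-Sided Bound for Multi-Objective Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

This paper gives a one-page proof of Bagherjeiran's two-sided sample complexity bound for multi-objective multi-task learning. The bound concerns a ratio, the relative distance between the empirical and expected loss vectors. We replace the ratio with a norm minus a linear function, which is both convex and Lipschitz, and then estimate one exponential moment. The resulting bound is stronger than the original: its exponent is eight times as large, and it has no side condition on the sample size. The original statement does not specify the distance in its covering number. We use the $L_1$ distance averaged over tasks, and we show that the statement is false if the losses are averaged before the $L_1$ distance is taken.

# 1 Introduction

A multi-objective multi-task learner receives examples from several tasks and is judged by several loss functions at once. Its performance is therefore a vector. To trust the tradeoffs seen in training, one needs the empirical vector to be close to the expected vector for every hypothesis.

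Bagherjeiran introduced this framework [1]. The central theoretical claim of that dissertation is that, for a given covering number, the sample size per task grows at most linearly in the number of objectives. Its formal version is the two-sided bound [1, Theorem 2.5].

The proof there follows the single-objective proofs of Haussler [3] and Baxter [2]. It carries the relative distance through Chebyshev's inequality, a symmetrization lemma, a covering argument, and a permutation bound. Each stage must cope with a denominator that depends on the hypothesis and the sample. We remove the denominator at the start.

| Symbol | Description |
|---|---|
| $k$ | Number of objectives |
| $n$, $t$ | Number of tasks, task index |
| $m$, $j$ | Examples per task, example index |
| $\mathcal Z=\mathcal X\times\mathcal Y$ | Space of labeled examples |
| $T_t$ | Task $t$, a distribution on $\mathcal Z$ |
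| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | Euclidean norm and inner product |
| $\mathbf 1$ | The vector $(1,\dots,1)\in\mathbb R^k$ |

Table 1.1: Notation. The roles of $m$ and $n$ are those of [1, Theorem 2.5].

## 1.1 Goals

Our goal is to prove the two-sided bound for all $k$, $n$, and $m$, with its covering radius and with no loss in its constants. The proof assumes only the inequalities of Markov, Jensen, and Cauchy–Schwarz.

## 1.2 Contributions

- **A shorter proof.** It consists of one elementary lemma and one three-step estimate.
- **A stronger bound.** The condition $m\ge 2k/(\alpha^2\nu)$ in [1] is unnecessary. The explicit dependence on the number of objectives falls from $k$ to $\sqrt k$, which is the correct order.
- **A precise statement.** A counterexample shows that the choice of covering number matters.

## 1.3 Road map

Section 2.1 states the results, and Section 2.2 proves them. Section 2.3 compares the proofs and gives two examples, neither of which is used in the proof. Section 3 credits earlier work, and Section 4 concludes.

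# 2 Theory

## 2.1 Sample Complexity Results

### 2.1.1 Losses and Covering Numbers

Let $\mathcal H\subseteq\mathcal H_1\oplus\cdots\oplus\mathcal H_n$ be a nonempty class. Each $h\in\mathcal H$ is given by measurable loss functions $h_1,\dots,h_n:\mathcal Z\to[0,1]^k$, and it acts on $\zeta\in\mathcal Z^n$ by $h(\zeta)=\frac1n\sum_t h_t(\zeta_t)$.

As in [1], the class is assumed to be *permissible* [8, Appendix C]. We use this assumption only to ensure that suprema over $\mathcal H$ are measurable, which is automatic for countable classes.

(2.1) **Definition** [1]: An $(n,m)$-*sample* is an array $\mathbf z=(z_{tj})$ of $mn$ independent examples with $z_{tj}\sim T_t$. The *empirical loss*, *expected loss*, and *relative distance* are

$$
\hat{\mathrm{er}}_{\mathbf z}(h)=\frac1{mn}\sum_{t,j}h_t(z_{tj}),\qquad
\mathrm{er}(h)=\mathrm E\,\hat{\mathrm{er}}_{\mathbf z}(h),\qquad
d_\nu[x,y]=\frac{\|x-y\|}{\|x\|+\|y\|+\nu}.
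$$

(2.2) **Definition**: For finitely supported distributions $Q=(Q_1,\dots,Q_n)$ on $\mathcal Z$, let

$$
d_Q(h,g)=\frac1n\sum_{t=1}^n \mathrm E_{Q_t}\|h_t-g_t\|.
$$

An $\epsilon$-*cover* is a set $G\subseteq\mathcal H$ such that every $h\in\mathcal H$ has $d_Q(h,g)<\epsilon$ for some $g\in G$. The *covering number* $C(\epsilon,\mathcal H)$ is the supremum over $Q$ of the least size of an $\epsilon$-cover.

The dissertation covers the vector-valued loss functions but does not name a distance. For one task, Definition 2.2 is the usual $L_1$ covering number. Allowing arbitrary distributions $Q_t$ could only increase it, so our bounds hold in that case too. For several tasks, one might instead take the norm after averaging over tasks. Section 2.3.2 shows that Theorem 2.3 would then be false.

### 2.1.2 Two-Sided Bounds

The following is the theorem to be proved.

(2.3) **Theorem** [1, Theorem 2.5]: Let $\nu>0$ and $0<\alpha,\delta<1$. If

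$$
m\ \ge\ \max\left\{\frac{8\sqrt k}{\alpha^2\nu n}\log\frac{4\,C\!\left(\frac{\alpha\nu}8,\mathcal H\right)}{\delta},\ \frac{2k}{\alpha^2\nu}\right\},
$$

then

$$
\Pr\Big\{\sup_{h\in\mathcal H}d_\nu[\hat{\mathrm{er}}_{\mathbf z}(h),\mathrm{er}(h)]>\alpha\Big\}\ \le\ \delta .
$$

Proof: See Section 2.2.2.

We derive it from a tail bound that holds at every sample size.

(2.4) **Theorem**: For all $k,n,m\ge1$, $\nu>0$, and $0<\alpha<1$,

$$
\Pr\Big\{\sup_{h\in\mathcal H}d_\nu[\hat{\mathrm{er}}_{\mathbf z}(h),\mathrm{er}(h)]>\alpha\Big\}
\ \le\ 2\,C\!\left(\frac{\alpha\nu}8,\mathcal H\right)\exp\left(-\frac{\alpha^2\nu mn}{\sqrt k}\right).
$$

Proof: See Section 2.2.2.

The corresponding bound in [1, Theorem 2.30] has the factor $4$ in place of $2$, has $8\sqrt k$ in place of $\sqrt k$, and assumes $m\ge 2k/(\alpha^2\nu)$.

## 2.2 Proof of Theorems

### 2.2.1 Background

We need one classical fact about random signs, and we include its proof. A far more general theory appears in [7].

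(2.5) **Lemma**: Let $v_1,\dots,v_N\in\mathbb R^k$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Then

$$
\mathrm E\exp\Big(\Big\|\sum_i\sigma_iv_i\Big\|-\frac12\sum_i\|v_i\|^2\Big)\ \le\ 2 .
$$

Proof: Let $S=\sum_i\sigma_iv_i$. For an integer $r\ge0$, expand $\|S\|^{2r}=\big(\sum_{i,l}\sigma_i\sigma_l\langle v_i,v_l\rangle\big)^r$. Every product of signs has expectation $0$ or $1$, and $|\langle v_i,v_l\rangle|\le\|v_i\|\|v_l\|$. Hence $\mathrm E\|S\|^{2r}\le \mathrm E\big(\sum_i\sigma_i\|v_i\|\big)^{2r}$. Dividing by $(2r)!$ and summing over $r$ gives

$$
\mathrm E\cosh\|S\|\ \le\ \mathrm E\cosh\Big(\sum_i\sigma_i\|v_i\|\Big)\ =\ \prod_i\cosh\|v_i\| .
$$

The lemma follows because $\frac12e^x\le\cosh x\le e^{x^2/2}$. □

### 2.2.2 Two-Sided Bounds

The following function takes the place of the relative distance.

(2.6) **Definition**: For $x,y\in\mathbb R^k$, the *offset distance* is

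$$
\phi(x,y)=\|x-y\|-\frac{\alpha}{\sqrt k}\,\langle\mathbf 1,x+y\rangle .
$$

It is a norm minus a linear function, and $\mathbf 1/\sqrt k$ is a unit vector. Since $\alpha<1$, three properties are immediate:

- (a) If $d_\nu[x,y]>\alpha$, then $\phi(x,y)\ge\|x-y\|-\alpha(\|x\|+\|y\|)>\alpha\nu$.
- (b) The function $\phi$ is convex.
- (c) $|\phi(x,y)-\phi(x',y')|\le2\,(\|x-x'\|+\|y-y'\|)$.

**Proof of Theorem 2.4**

Let $p$ be the probability in the theorem, and let $C=C(\alpha\nu/8,\mathcal H)$, which we may assume is finite. Set $s=2\alpha/\sqrt k$ and $\lambda=smn$. For two samples $\mathbf z,\mathbf z'$, write

$$
F_h(\mathbf z,\mathbf z')=\exp\big(\lambda\,\phi(\hat{\mathrm{er}}_{\mathbf z}(h),\hat{\mathrm{er}}_{\mathbf z'}(h))\big).
$$

*Step 1: Introduce a second sample.* Let $\mathbf z'$ be an independent copy of $\mathbf z$, so that $\mathrm{er}(h)=\mathrm E\,\hat{\mathrm{er}}_{\mathbf z'}(h)$. Given independent uniform signs $\sigma_{tj}$, obtain $(\mathbf w,\mathbf w')$ from $(\mathbf z,\mathbf z')$ by exchanging $z_{tj}$ and $z'_{tj}$ whenever $\sigma_{tj}=-1$. Then

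$$
p\,e^{\lambda\alpha\nu}
\ \le\ \mathrm E\sup_h e^{\lambda\phi(\hat{\mathrm{er}}_{\mathbf z}(h),\,\mathrm{er}(h))}
\ \le\ \mathrm E\sup_h F_h(\mathbf z,\mathbf z')
\ =\ \mathrm E\,\mathrm E_\sigma\sup_h F_h(\mathbf w,\mathbf w').
\tag{2.7}
$$

The first inequality is Markov's, using (a). The second is Jensen's, using (b). The equality holds because the exchanges preserve the joint distribution. From now on, fix $\mathbf z$ and $\mathbf z'$.

*Step 2: Pass to a cover.* Let $Q_t$ be the empirical distribution of the $2m$ examples of task $t$. Let $G$ be an $\frac{\alpha\nu}{8}$-cover for $d_Q$ with $|G|\le C$. It does not depend on $\sigma$. For each $h$ there is a $g\in G$ such that, for every $\sigma$,

$$
\|\hat{\mathrm{er}}_{\mathbf w}(h)-\hat{\mathrm{er}}_{\mathbf w}(g)\|+\|\hat{\mathrm{er}}_{\mathbf w'}(h)-\hat{\mathrm{er}}_{\mathbf w'}(g)\|
\ \le\ 2\,d_Q(h,g)\ \le\ \frac{\alpha\nu}4 .
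\tag{2.8}
$$

By (c),

$$
\sup_h F_h(\mathbf w,\mathbf w')\ \le\ e^{\lambda\alpha\nu/2}\sum_{g\in G}F_g(\mathbf w,\mathbf w').
\tag{2.9}
$$

*Step 3: Average over the signs.* Fix $g\in G$. Let $a_{tj}=g_t(z_{tj})$, $b_{tj}=g_t(z'_{tj})$, and $v_{tj}=s(a_{tj}-b_{tj})$. Since $\alpha/\sqrt k=s/2$,

$$
\log F_g(\mathbf w,\mathbf w')
=\Big\|\sum_{t,j}\sigma_{tj}v_{tj}\Big\|-\frac{s^2}2\sum_{t,j}\langle\mathbf 1,a_{tj}+b_{tj}\rangle
\ \le\ \Big\|\sum_{t,j}\sigma_{tj}v_{tj}\Big\|-\frac12\sum_{t,j}\|v_{tj}\|^2 .
$$

The inequality applies $(a-b)^2\le a+b$, valid for $a,b\in[0,1]$, in each coordinate. By Lemma 2.5, $\mathrm E_\sigma F_g(\mathbf w,\mathbf w')\le2$.

By (2.9), the inner expectation in (2.7) is therefore at most $2Ce^{\lambda\alpha\nu/2}$ for every $\mathbf z,\mathbf z'$. Thus

$$
p\ \le\ 2C\,e^{-\lambda\alpha\nu/2}\ =\ 2C\exp\left(-\frac{\alpha^2\nu mn}{\sqrt k}\right).
$$

□

**Proof of Theorem 2.3**

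By Theorem 2.4, the probability is at most $\delta$ as soon as

$$
m\ \ge\ \frac{\sqrt k}{\alpha^2\nu n}\log\frac{2\,C\!\left(\frac{\alpha\nu}8,\mathcal H\right)}{\delta}.
\tag{2.10}
$$

The first term of the maximum in Theorem 2.3 already implies (2.10). □

## 2.3 Discussion

### 2.3.1 Comparison of the Proofs

Table 2.1 lists what each stage of the argument requires.

| Stage | Argument of [1] | This proof |
|---|---|---|
| Second sample | Triangle inequality for $d_\nu$ on $\mathbb R^k$, multivariate Chebyshev inequality, variance estimate, lower bound on $m$ | Convexity of a norm |
| Cover | Triangle inequality for $d_\nu$ again, comparison of $d_\nu$ with the norm | Triangle inequality for a norm |
| One hypothesis | Tail bound with a sample-dependent variance and threshold, minimization over the total loss | Lemma 2.5, with the variance cancelled by the offset |

Table 2.1: Ingredients of the two proofs.

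The middle column also needs additions when $k>1$. The triangle inequality for $d_\nu$ is used in [1] without proof. Moreover, the proof of [1, Lemma 2.29] equates the tail of $\|\sum_i\sigma_iv_i\|$ with that of $\big|\sum_i\sigma_i\|v_i\|\big|$. For two orthonormal vectors, the first is always $\sqrt2$, while the second is $0$ half of the time. The comparison does hold for even moments, and that is all Lemma 2.5 uses.

### 2.3.2 Choice of Covering Number

The proof uses the cover only to bound the left side of (2.8) by $\alpha\nu/4$. It therefore also applies to covers in the uniform distance $\sup_{\zeta\in\mathcal Z^n}\|h(\zeta)-g(\zeta)\|$.

Another candidate is $\mathrm E_{\zeta\sim P}\|h(\zeta)-g(\zeta)\|$, where $P$ is a distribution on $\mathcal Z^n$. For $k=1$ and product distributions, this is the distance in [2, Definition 3]. Let $C^\circ(\epsilon,\mathcal H)$ be the supremum of its covering numbers over all $P$. Restricting to product distributions can only decrease $C^\circ$, so the following example rules out both versions.

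(2.11) **Proposition**: Theorem 2.3 is false with $C^\circ$ in place of $C$, even for $k=1$.

Proof: Take $k=\nu=1$, $\alpha=\frac14$, $\delta=\frac12$, and $m=32=2k/(\alpha^2\nu)$. Let $\mathcal Z$ have $64$ points, let every task be uniform, and let $\mathcal H$ allow all choices of $h_1,\dots,h_n:\mathcal Z\to\{0,1\}$.

Given any sample, let $h_t$ be the indicator of the points not seen in task $t$. Then $\hat{\mathrm{er}}_{\mathbf z}(h)=0$ and $\mathrm{er}(h)\ge\frac12$, so their relative distance is at least $\frac13>\alpha$. The probability in Theorem 2.3 is thus $1$ for every $n$. It remains to bound $C^\circ(\epsilon,\mathcal H)$ independently of $n$, since the condition on $m$ then holds for large $n$.

Write $h(\zeta)=\langle\theta_h,\psi(\zeta)\rangle$, where the vectors

$$
\theta_h=n^{-1/2}\big(h_t(z)\big)_{t,z},\qquad \psi(\zeta)=n^{-1/2}\big(\mathbb I[\zeta_t=z]\big)_{t,z}
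$$

lie in $\mathbb R^{64n}$. We have $\|\psi(\zeta)\|=1$, $\|\theta_h\|\le8$, and $\|\theta_h-\theta_g\|\le8$.

For any $P$, the matrix $\Sigma=\mathrm E_P\,\psi\psi^T$ is positive semidefinite with trace $1$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $(\epsilon/16)^2$. The rank of $\Pi$ is at most $(16/\epsilon)^2$, and

$$
\big(\mathrm E_P|h-g|\big)^2\ \le\ (\theta_h-\theta_g)^T\Sigma(\theta_h-\theta_g)\ \le\ \|\Pi\theta_h-\Pi\theta_g\|^2+\frac{\epsilon^2}4 .
$$

The points $\Pi\theta_h$ lie in a ball of radius $8$ and dimension at most $(16/\epsilon)^2$. Partition this ball into cells of diameter at most $\epsilon/2$, with the number of cells bounded in terms of $\epsilon$ alone. Choosing one $h$ from each occupied cell gives an $\epsilon$-cover. □

### 2.3.3 Number of Objectives

The factor $\sqrt k$ in (2.10) cannot be improved. Suppose that $q=2\nu/\sqrt k\le\frac12$. Let $\mathcal H$ contain a single hypothesis whose loss, in every task, is $\mathbf 1$ with probability $q$ and $0$ otherwise. Then $C=1$ and $\|\mathrm{er}(h)\|=2\nu$.

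With probability $(1-q)^{mn}\ge e^{-2qmn}$, the empirical loss is $0$ and the relative distance is $\frac23$. For $\alpha=\frac12$, a failure probability of at most $\delta$ therefore requires

$$
m\ \ge\ \frac{\sqrt k}{4\nu n}\log\frac1\delta .
$$

# 3 Related Work

The general tools in our proof are known. Our contribution is the choice of the offset distance (2.6), which lets one function handle the second sample, the cover, and the variance of all $k$ objectives together.

## 3.1 Relative Deviation Bounds

The second sample and the random exchanges go back to Vapnik and Chervonenkis [10]. Haussler, building on work of Pollard, proved the bound in $d_\nu$ for one task and one objective [3]. Baxter exchanged examples separately in each task to obtain $mn$ in the exponent [2], and we do the same. We know of no proof of the vector-valued theorem other than the argument in [1].

The scalar theorem can be applied to each objective with parameter $\nu/\sqrt k$. This does not recover Theorem 2.3, because it requires covers at the finer radius $\alpha\nu/(8\sqrt k)$.

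## 3.2 Symmetrization by Convexity

Panchenko used Jensen's inequality to transfer normalized tail bounds from two samples to one, after linearizing the normalization [6].

The proof closest to ours in outline is Portier's [9]. It applies Markov's inequality, Jensen's inequality, and random exchanges to an exponential moment, in the same order as we do. It exponentiates a ratio, however. Convexity then needs a calculus lemma with restrictions on the parameters, and the two tails are treated separately. Its results concern scalar functions, one distribution, and shatter coefficients. For the offset distance, convexity is immediate, the norm covers every direction of deviation, and property (c) admits $L_1$ covers.

## 3.3 Offset Processes

Subtracting a term that cancels the variance is the idea behind the offset Rademacher complexity of Liang, Rakhlin, and Sridharan [5].

Zhivotovskiy and Hanneke combine a linear offset with Jensen's inequality and a cover to bound expectations in the scalar case [11, Lemmas 5 and 10]. They trace such shifted processes to Wegkamp and to Lecué and Mitchell. Their symmetrization for tail probabilities still uses Chebyshev's inequality and a lower bound on the sample size [11, Lemma 6].

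Kanade, Rebeschini, and Vaškevičius bound exponential moments of offset processes through an exponential Efron–Stein inequality [4]. A bound in terms of covering numbers needs no such tool.

# 4 Conclusion

Once the relative distance is replaced by the offset distance, the two-sided bound for multi-objective multi-task learning follows from one exponential moment. The same argument gives the weaker sufficient condition (2.10), whose explicit dependence on the number of objectives has the optimal order.

## 4.1 Limitations

The covering number may itself grow with $k$ and $n$, and it must be estimated for each class. We have not optimized the constants. The one-sided Rademacher bounds [1, Theorems 2.3 and 2.4] are separate statements and are not treated here.
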